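# Condensation in Mass Optimal Transport with a Penalty on Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerrache and Nakauchi proposed Hilbert space algorithms for constrained optimal transport and left the existence and regularity of minimizers open. One of their model problems penalizes the momentum by $\int\psi(x)|m|^2$. We show that this problem can have no integrable solution, even for a polynomial weight and smooth positive data. On a rectangle with $\psi=\lambda y^2$, this happens for an open dense set of such data once $\lambda$ exceeds a threshold that depends on the data. Every measure-valued minimizer then carries mass along the line $y=0$. The Lagrangian has no saddle point, and the single-loop algorithm of their convergence theory is unbounded in $L^2$ for all the step sizes that theory allows. In dimension $d\ge2$, the same failure occurs for some smooth positive data whenever $\psi$ is locally a positive multiple of the distance to a line raised to a power in $(d-1,d+1)$. Conversely, on a box with smooth positive data, an integrable minimizer exists whenever $\psi^{1/(d+2)}$ is Lipschitz.

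## 1 Introduction

Dynamic optimal transport joins two densities by the flow of least kinetic energy [2]. Since the whole flow is computed, it can be restricted or penalized, which is useful in models of crowds, traffic and image deformation. Kerrache and Nakauchi [1] add a convex penalty to the energy and solve the resulting problem by Uzawa-type algorithms in a Hilbert space.

Their convergence theorems assume that a saddle point exists. They also assume coercivity and uniform convexity, which the transport problem lacks. The authors report that the algorithms work in practice without these two properties, and they ask about the existence and regularity of minimizers. Our aim is to determine how far their theory can be extended for one of their model problems, the momentum penalty $\int\psi|m|^2$ with a continuous weight $\psi\ge0$.

This penalty is a bounded quadratic form on $L^2$, so one might expect it to be harmless. Consider, however, the rectangle $[0,\pi]\times[-1,1]$ with coordinates $(z,y)$, and take
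$$\psi=\lambda y^2,\qquad \rho_0=\frac{2+\cos z}{4\pi},\qquad \rho_1=\frac{2-\cos z}{4\pi}.\tag{1}$$
We prove that for all large $\lambda$ no flow given by integrable functions is optimal. A positive amount of mass collapses onto the line $y=0$, moves along it, and spreads out again. With the weight $\lambda y^4$, which has the same zero set, an integrable minimizer exists for every $\lambda$.

A heuristic explains the difference. Let $\psi$ be the distance to a line in $\mathbb R^d$ raised to the power $\alpha$, and put $\beta=\alpha-d+1$. A stream of width $h$ around the line pays a penalty of order $h^\beta$ per unit length, and changing its width costs $(h')^2$. For $\beta>0$, minimizers of $\int (h')^2+h^\beta$ can reach zero width and stay there exactly when $\beta<2$. The work lies in showing that true minimizers behave this way, although no regularity is known for them.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results, Section 5 gives examples, and Section 6 discusses what remains open. All proofs are in the supporting material.

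## 2 Related Work

Without a penalty, the existence of a saddle point and the convergence of the Benamou–Brenier algorithm were studied by Guittet [3] and, for densities that may vanish, by Hug, Maitre and Papadakis [4]. Our examples show that this theory does not survive the addition of a smooth quadratic penalty.

Buttazzo, Jimenez and Oudet [5] treat penalized transport in spaces of measures. Since the appearance of [1], Bauer, Charon, Needham and Nishino [6], [7] have proved the existence of measure-valued minimizers for unbalanced transport under affine constraints, including constraints on the momentum. These results do not say whether the minimizers are functions, which is what [1] needs.

Concentration on curves is familiar in other settings. Shortest paths hug the boundary of a hard obstacle, and Carioni, Krautz and Pietschmann [8] build a mass-carrying curve into their model. In (1) the domain is convex, there is no hard constraint, and the weight and data are analytic. We know of no earlier proof of concentration for a smooth momentum penalty.

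The penalized energy is a transport cost with the concave mobility $\rho/(1+2\psi(x)\rho)$. For constant $\psi$ it belongs to the class of Dolbeault, Nazaret and Savaré [9], and entropy bounds follow from the geodesic convexity theory of Carrillo, Lisini, Savaré and Slepčev [10]. Our existence proof borrows the heat flow variation of [10], [11]; see [12] for a related use of flow interchange in congested transport. The new point is to control a weight that varies and may vanish. Our condensation proof combines a new comparison argument with an iteration in the style of De Giorgi.

## 3 Problem Statement

Let $D\subset\mathbb R^d$, $d\ge2$, be a closed box and let $\psi\ge0$ be continuous on $D$. By *smooth data* we mean two probability densities $\rho_0,\rho_1$ that are $C^\infty$ and strictly positive on $D$.

A *flow* is a pair of measures $\rho\ge0$ and $m=v\rho$ on $[0,1]\times D$ such that
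$$\int\partial_t\varphi\,d\rho+\int\nabla\varphi\cdot dm=\int_D\varphi(1,\cdot)\rho_1-\int_D\varphi(0,\cdot)\rho_0\tag{2}$$
for all $\varphi\in C^1([0,1]\times D)$. The problem is to minimize
$$E=K+I,\qquad K=\frac12\int|v|^2d\rho,\qquad I=\int_{\{\psi>0\}}\psi|m|^2\,dx\,dt.$$
Here $I=+\infty$ unless $m$ has a density on $\{\psi>0\}$. We identify a measure with its density when it has one, and a subset of $D$ with its product with $[0,1]$.

Let $\mathcal A$ be the class of all flows. Let $\mathcal A_1$ and $\mathcal A_2$ be the classes of flows with $(\rho,m)$ in $L^1$ and in $L^2$. The direct method gives a minimizer in $\mathcal A$, whereas the algorithms of [1] look for one in $\mathcal A_2$. They use the Lagrangian
$$\mathcal L(\phi,q,\mu)=F(q)+G(\phi)-I(\mu)+\langle\mu,B\phi-q\rangle ,$$
where $\phi\in H^1/\mathbb R$, both $q$ and $\mu=(\rho,m)$ lie in $L^2$, and $B=(\partial_t,\nabla)$. The functional $F$ is the convex conjugate of $K$, and $-G(\phi)$ is the right side of (2).

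Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$ and $Z=\{y=0\}$. We say that the problem **condenses** if both of the following hold:

- $E$ has no minimizer over $\mathcal A_1$ and none over $\mathcal A_2$.
- Every minimizer over $\mathcal A$ has $|m|(Z)>0$, and hence $\rho(Z)>0$.

## 4 Condensation and Existence

The first result needs only local information on the weight, and the penalty may be arbitrarily weak.

**Theorem 1 (Condensation at every strength).** *Let $d-1<\alpha<d+1$ and $\lambda>0$. Assume that the origin is interior to $D$ and that $\psi=\lambda|y|^\alpha$ near it. Then the problem condenses for some smooth data.*

In the plane, condensation is the typical outcome of a strong penalty.

**Theorem 2 (Condensation for generic data).** *Let $D=[0,\pi]\times[-1,1]$ and $1<\alpha<3$. There is a set of smooth data, open and dense in the uniform norm, with the following property. For each pair in the set there is $\lambda_0$ such that the problem with $\psi=\lambda|y|^\alpha$ condenses for all $\lambda\ge\lambda_0$. The set contains every pair $\rho_0\ne\rho_1$ whose difference depends only on $z$.*

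We turn to the consequences for computation. Algorithm 4 of [1] is the single-loop method analysed in [1, Theorem 3]. It has augmentation parameters $r,s>0$ and step sizes $\rho_r,\rho_s>0$.

**Theorem 3 (Failure of the Hilbert space method).** *Assume that the problem condenses. Then:*

1. *$\mathcal L$ has no saddle point.*
2. *Every minimizing sequence in $\mathcal A_2$ tends to infinity in norm.*
3. *If $\rho_r\le 2s/(1+rs)$ and $\rho_s\le 2r/(1+rs)$, the iterates of Algorithm 4 are unbounded in $L^2$ from every starting point.*

The range in statement 3 contains all step sizes allowed by [1, Theorem 3]. It also contains the values $r=s=\rho_s=1$, $\rho_r=0.4$ used in the experiments of [1].

The last result shows that weights which vanish flatly enough are safe, whatever the shape of their zero set.

**Theorem 4 (Existence for flat weights).** *Assume that $\psi^{1/(d+2)}$ is Lipschitz. For all smooth data, some minimizer over $\mathcal A$ belongs to $\mathcal A_1$ and satisfies*
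$$\operatorname*{ess\,sup}_{t}\int_D\big(\rho\log\rho+\psi\rho^2\big)\,dx<\infty .$$
*If moreover $\psi>0$ on $D$, this minimizer belongs to $\mathcal A_2$.*

## 5 Examples

### 5.1 Monomial weights in the plane

Take $\psi=\lambda y^{2n}$ on $[0,\pi]\times[-1,1]$, with $\lambda>0$ and an integer $n\ge0$. By Theorem 1, after a translation in $z$, and by Theorem 4, an integrable minimizer exists for all smooth data **if and only if $n\neq1$**. Example (1) is covered by Theorem 2.

### 5.2 Weights supported in a disk

The weight in the experiment of [1] vanishes outside a disk, and both outcomes occur among such weights. Theorem 1 applies to $y^2\chi(x)$, where $\chi\ge0$ is a smooth cutoff equal to one near the origin. Theorem 4 applies to $(1-|x|^2)_+^4$. We make no claim about the particular weight and data plotted in [1].

## 6 Conclusion

The convergence theorems of [1] cannot be extended to all smooth instances of the unperturbed transport problem, because the solution that the algorithms seek need not exist. This contradicts neither those theorems, which assume a saddle point, nor convergence on a fixed grid.

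The condition that $\psi^{1/\alpha}$ be Lipschitz guarantees an integrable minimizer when $\alpha\ge d+2$, and does not when $\alpha<d+1$. We have not settled the range $d+1\le\alpha<d+2$. The heuristic of Section 1 suggests that $d+1$ is the threshold.

## References

[1] S. Kerrache and Y. Nakauchi, "Constrained mass optimal transport," arXiv:2206.13352, 2022.

[2] J.-D. Benamou and Y. Brenier, "A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem," *Numer. Math.* 84, 2000.

[3] K. Guittet, "On the time-continuous mass transport problem and its approximation by augmented Lagrangian techniques," *SIAM J. Numer. Anal.* 41, 2003.

[4] R. Hug, E. Maitre and N. Papadakis, "On the convergence of augmented Lagrangian method for optimal transport between nonnegative densities," *J. Math. Anal. Appl.* 485, 2020.

[5] G. Buttazzo, C. Jimenez and E. Oudet, "An optimization problem for mass transportation with congested dynamics," *SIAM J. Control Optim.* 48, 2009.

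[6] M. Bauer, N. Charon, T. Needham and M. Nishino, "Path constrained unbalanced optimal transport," arXiv:2402.15860.

[7] M. Nishino, M. Bauer, T. Needham and N. Charon, "A Benamou–Brenier proximal splitting method for constrained unbalanced optimal transport," arXiv:2512.09250.

[8] M. Carioni, J. Krautz and J.-F. Pietschmann, "Dynamic optimal transport with optimal preferential paths," arXiv:2504.03285.

[9] J. Dolbeault, B. Nazaret and G. Savaré, "A new class of transport distances between measures," *Calc. Var. PDE* 34, 2009.

[10] J. A. Carrillo, S. Lisini, G. Savaré and D. Slepčev, "Nonlinear mobility continuity equations and generalized displacement convexity," *J. Funct. Anal.* 258, 2010.

[11] S. Daneri and G. Savaré, "Eulerian calculus for the displacement convexity in the Wasserstein distance," *SIAM J. Math. Anal.* 40, 2008.

[12] H. Lavenant and F. Santambrogio, "Optimal density evolution with congestion: $L^\infty$ bounds via flow interchange techniques and applications to variational mean field games," arXiv:1705.05658.

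[13] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2005.

[14] F. Santambrogio, *Optimal Transport for Applied Mathematicians*, Birkhäuser, 2015.

[15] F. E. Browder and W. V. Petryshyn, "The solution by iteration of nonlinear functional equations in Banach spaces," *Bull. Amer. Math. Soc.* 72, 1966.

---

# Supporting Material

## A Standard Results

**Convexity.** The functional $K$ is convex, subadditive and weakly lower semicontinuous in $(\rho,m)$, and convolution with a probability kernel does not increase it [14, Section 5.3]. The functional $I$ is convex and weakly lower semicontinuous, being the supremum of $2\int\xi\cdot dm-\int|\xi|^2/\psi$ over continuous $\xi$ with compact support in $\{\psi>0\}$.

**Superposition** [13, Theorem 8.2.1]. If a flow has $K<\infty$, then $\rho=dt\,\rho_t$, where $\rho_t$ is the law of $\gamma(t)$ under a probability measure $\Pi$ on absolutely continuous curves solving $\dot\gamma=v(t,\gamma)$.

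**Monotone coupling** [14, Theorem 2.9]. Among couplings of two measures of equal mass on $[0,1]$, the monotone one minimizes $\int c(t_2-t_1)$ for every convex $c\ge0$. By increasing approximation, $c$ may be lower semicontinuous and take the value $+\infty$.

**Fixed points** [15]. A nonexpansive map of a Hilbert space with a bounded orbit has a fixed point.

## B Proofs

### B.1 A criterion for condensation

In this subsection, $\psi=\lambda|y|^\alpha$ on a cylinder $Q=[z_-,z_+]\times\{|y|\le R_0\}\subset D$, and
$$\beta=\alpha-d+1\in(0,2).$$
The flow $(\rho,m)$ minimizes $E$ over one of the classes $\mathcal A$, $\mathcal A_1$, $\mathcal A_2$. Fix $M\ge1$ with $2K\le M^2$. By Cauchy–Schwarz, $|m|$ has total mass at most $M$.

Let $\Gamma$ be a finite measure, of total mass $|\Gamma|$, on absolutely continuous arcs in $Q$ defined on closed subintervals of $[0,1]$. Define $\rho_\Gamma$ and $m_\Gamma$ by
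$$\int\varphi\,d\rho_\Gamma=\iint\varphi(t,\gamma)\,dt\,d\Gamma,\qquad \int\varphi\,dm_\Gamma=\iint\varphi(t,\gamma)\,\dot\gamma\,dt\,d\Gamma .$$
We call $\Gamma$ a *bundle over $[a,b]$* if $\rho_\Gamma\le\rho$ and its arcs solve $\dot\gamma=v(t,\gamma)$, start on $\{z=a\}$ and end on $\{z=b\}$. In that case $(\rho_\Gamma,m_\Gamma)=\theta(\rho,m)$ for a function $0\le\theta\le1$, and
$$(b-a)|\Gamma|\le|m_\Gamma|(Q)\le M.\tag{3}$$
The *load* of the bundle is $P(\Gamma)=\int_{Q\setminus Z}|y|^\alpha|m_\Gamma|^2$.

**Lemma 1 (Reduction of the load).** *Let $\Gamma$ be a bundle over $[a,b]$ with load at most $P$, where $P>0$. Let $0<\delta\le\min\{1,(b-a)/4\}$, put $h=(P/\delta^3)^{1/\beta}$, and let $h\le\ell\le\delta$. Then there is a bundle $\Gamma'$ over an interval $[a',b']$, with $a'\in[a,a+\delta]$ and $b'\in[b-\delta,b]$, such that*
$$|\Gamma'|\ge|\Gamma|-C_0\delta,\qquad P(\Gamma')\le\frac{C_0}{\delta^3}\Big(\frac{M^2h^2}{\lambda\ell}+MP\ell\Big).\tag{4}$$
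*The constant $C_0\ge1$ depends only on $d$ and $\alpha$.*

*Proof.* We trim the bundle and compare it with one rerouted along the axis.

*Step 1: two good sections.* For $z\in[a,b]$, let $\tau_z$ be the first time at which an arc reaches the section at $z$. Let $\sigma_z$ be the image of $\Gamma$ under $\gamma\mapsto(\tau_z,y(\tau_z))$. The one-dimensional area formula, applied to each arc, gives $dz\,\sigma_z\le|m_\Gamma|$. So for almost every $z$ the measure $\sigma_z$ has a density off $\{y=0\}$, and
$$\int_a^b\!\!\int|y|^\alpha\sigma_z^2\,dt\,dy\,dz\le P.$$
In the classes $\mathcal A_1$ and $\mathcal A_2$, we also have $\sigma_z(\{y=0\})=0$ for almost every $z$. By Fubini's theorem and Markov's inequality, one such point $a'\in[a,a+\delta]$ satisfies
$$\int|y|^\alpha\sigma_{a'}^2\le\frac{3P}{\delta},\qquad |m|(\{|z-a'|\le\ell\})\le\frac{6M\ell}{\delta}.\tag{5}$$
Choose $b'\in[b-\delta,b]$ in the same way, and put $L=b'-a'\ge2\delta$.

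*Step 2: trimming.* Put $U=P/\delta^2$. At each of the two sections, among the arcs arriving with $y\ne0$, discard those that arrive at a point where:

- $|y|^\alpha\sigma>U$. By (5), their mass is at most $3\delta$.
- $|y|^\alpha\sigma\le U$ and $|y|>h$. Their mass is at most $U\int_{|y|>h}|y|^{-\alpha}dy=CUh^{-\beta}=C\delta$.
- $\sigma>N$, with $N$ so large that their mass is at most $\delta$.

Restrict the remaining arcs to $[\tau_{a'},\tau_{b'}]$. This gives a bundle $\Gamma'$ satisfying the first bound in (4). Off $\{y=0\}$, the distributions of its initial points $(t_1,y_1)$ and final points $(t_2,y_2)$ have densities at most
$$g(y)=\min\{U|y|^{-\alpha},N\}\,\mathbf 1_{|y|\le h}.$$

*Step 3: rerouting.* Couple these two distributions so that $t_1$ and $t_2$ are coupled monotonically. An arc of duration $\tau$ that advances by $L$ has kinetic energy at least $L^2/(2\tau)$. This function is convex when extended by $+\infty$ for $\tau\le0$. Hence $t_2>t_1$ almost everywhere in the new coupling, and
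$$\int\frac{L^2}{2(t_2-t_1)}\le K(\rho_{\Gamma'},m_{\Gamma'})\le\frac{M^2}2.\tag{6}$$

Let $\xi$ be an independent uniform point of the unit ball of $\mathbb R^{d-1}$. Take $\varepsilon=0$ in the class $\mathcal A$, and $0<\varepsilon\le\min\{h,R_0\}$ in the other two classes. Join each coupled pair by the following arc, parametrized by $z\in[a',b']$:
$$t(z)=t_1+\frac{z-a'}{L}(t_2-t_1),\qquad y(z)=\omega(z)y_i+(1-\omega(z))\,\varepsilon\xi .$$
Here $\omega(z)=(1-\operatorname{dist}(z,\{a',b'\})/\ell)_+$, with $i=1$ on the first half of the interval and $i=2$ on the second.

These arcs lie in $Q$. Let $(\tilde\rho,\tilde m)$ be their density and momentum, and let $\tilde\sigma_z$ be the distribution of $(t(z),y(z))$. We have $|y'(z)|\le2h/\ell\le2$, and $y'$ vanishes outside a set of length $2\ell$. Together with (6), this gives
$$\tilde\rho\le\frac{dz\,\tilde\sigma_z}{L},\qquad|\tilde m|\le3\,dz\,\tilde\sigma_z,\qquad K(\tilde\rho,\tilde m)\le K(\rho_{\Gamma'},m_{\Gamma'})+\frac{4M^2h^2}{L\ell}.\tag{7}$$

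*Step 4: a pointwise bound.* By symmetry, we may take $z$ in the first half. By monotonicity, two coupled pairs satisfy $|t(z)-\bar t(z)|\ge|t_1-\bar t_1|/2$. Confining $t(z)$ to an interval therefore confines $t_1$ to an interval at most twice as long. It follows that $(t(z),y_1)$ has density at most $2g$ off $\{y_1=0\}$. Where $\omega>0$, the pair $(t(z),\omega y_1)$ then has density at most
$$2\omega^{1-d}g(y/\omega)\le2\omega^\beta U|y|^{-\alpha}\le 2U|y|^{-\alpha}$$
off $\{y=0\}$. Where $\omega=0$, its distribution is carried by $\{y=0\}$.

If $\varepsilon>0$, then $y_1\neq0$ almost everywhere, and $\tilde\sigma_z$ is this distribution averaged in $y$ over balls of radius $(1-\omega)\varepsilon$. For $|y|\ge2\varepsilon$ we get $|y|^\alpha\tilde\sigma_z\le2^{\alpha+1}U\mathbf 1_{\omega>0}$. We also have $\tilde\sigma_z\le C'\varepsilon^{1-d}$ everywhere, with $C'$ independent of $\varepsilon$. To see this, use $g\le N$ when $\omega\ge1/2$, and the supremum of the averaging kernel times $2\int g$ when $\omega<1/2$. In particular $(\tilde\rho,\tilde m)$ is bounded.

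For either choice of $\varepsilon$, we conclude that
$$|y|^\alpha|\tilde m|\le CU\mathbf 1_{\omega>0}+O(\varepsilon^\beta)\quad\text{off }Z.\tag{8}$$

*Step 5: comparison.* Write $(\rho_{\Gamma'},m_{\Gamma'})=\theta(\rho,m)$. The old and new arcs have the same distributions of initial and final points. So $(1-\theta)(\rho,m)+(\tilde\rho,\tilde m)$ satisfies (2), and it belongs to the class under consideration. By (7) and subadditivity, its kinetic energy exceeds $K$ by at most $4M^2h^2/(L\ell)$. For its penalty, we use
$$|(1-\theta)m+\tilde m|^2\le|m|^2-\theta^2|m|^2+|\tilde m|\,(2|m|+|\tilde m|).$$
Minimality gives
$$P(\Gamma')\le\frac{4M^2h^2}{\lambda L\ell}+\int_{Q\setminus Z}|y|^\alpha|\tilde m|\,(2|m|+|\tilde m|).$$
By (3), (5) and (7), both $|m|$ and $|\tilde m|$ give mass at most $CM\ell/\delta$ to $\{\omega>0\}$. By (8), the integral is at most $CUM\ell/\delta+O(\varepsilon^\beta)$. The bundle $\Gamma'$ does not depend on $\varepsilon$, so letting $\varepsilon\to0$ gives (4). ∎

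**Lemma 2 (Criterion).** *For every $c>0$ there is $\varepsilon_0=\varepsilon_0(c,d,\alpha)>0$ with the following property. Suppose that a bundle $\Gamma$ over $[a,b]$ has $|\Gamma|\ge c$, $b-a\ge c$ and load at most $P$, where $P>0$ and*
$$MP^{1/\beta}+\lambda^{-1}M^3P^{2/\beta-1}\le\varepsilon_0.\tag{9}$$
*Then $|m|(Z)>0$. In particular, the flow belongs to neither $\mathcal A_1$ nor $\mathcal A_2$.*

*Proof.* Since $0<\beta<2$, we can fix $\vartheta\in(0,1)$ with
$$\vartheta^{1/\beta}\le2^{-3-3/\beta},\qquad\vartheta^{2/\beta-1}\le2^{-6-6/\beta}.$$
Put
$$\delta_n=2^{-n}\min\Big\{1,\frac c{8C_0}\Big\},\qquad P_n=\vartheta^nP,\qquad\ell_n=\frac{\vartheta\delta_n^3}{2C_0M}.$$
For small $\varepsilon_0$, the inequalities
$$MP_n^{1/\beta}\le\frac{\vartheta}{2C_0}\delta_n^{3+3/\beta},\qquad\frac{M^3}{\lambda}P_n^{2/\beta-1}\le\frac{\vartheta^2}{4C_0^2}\delta_n^{6+6/\beta}$$
hold for $n=0$. By the choice of $\vartheta$, they then hold for all $n$.

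The first inequality says that $(P_n/\delta_n^3)^{1/\beta}\le\ell_n$. The second says that the first term of the load bound in (4) is at most $P_{n+1}/2$. The other term equals $P_{n+1}/2$. Since $\sum\delta_n\le c/(4C_0)$, repeated use of Lemma 1 gives bundles $\Gamma_n$ with $P(\Gamma_n)\le P_n$ and mass at least $c/2$, over intervals of length at least $c/2$.

For any $h>0$, inequality (3) and Cauchy–Schwarz give
$$|m|(\{|y|\le h\})\ge\frac{c^2}4-|m_{\Gamma_n}|(\{|y|>h\})\ge\frac{c^2}4-\big(h^{-\alpha}|Q|P_n\big)^{1/2}.$$
Let $n\to\infty$ and then $h\to0$. ∎

To prove condensation, it now suffices to find such a bundle in any minimizer over any of the three classes.

### B.2 Proof of Theorem 1

Choose $l>0$ so that $Q=[-3l,3l]\times\{|y|\le l\}$ lies in $D$ and $\psi=\lambda|y|^\alpha$ on $Q$. For small $\varepsilon>0$, let $g_\varepsilon\le C\varepsilon^{1-d}$ be a smooth probability density supported in $\{|z|\le l/2,\ |y|\le\varepsilon\}$. Take
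$$\rho_0=\frac{\varepsilon}{|D|}+(1-\varepsilon)g_\varepsilon(z+2l,y),\qquad\rho_1=\frac{\varepsilon}{|D|}+(1-\varepsilon)g_\varepsilon(z-2l,y).$$
Translating the bump at constant speed gives a flow in $\mathcal A_2$ with $K\le8l^2$ and $I\le C\varepsilon^\beta$.

Testing (2) with the coordinate functions shows that every flow has mean velocity $\bar v=4l(1-\varepsilon)e_1$. Thus $2K=|\bar v|^2+\int|v-\bar v|^2d\rho$. A minimizer over any of the three classes therefore satisfies
$$\frac12\int|v-\bar v|^2d\rho+I\le C(\varepsilon+\varepsilon^\beta).$$

For small $\varepsilon$, superposition and Markov's inequality give a set of curves, of $\Pi$-measure at least $1/2$, that start in the support of the first bump and stay within $l/4$ of $\gamma(0)+4lte_1$. These curves remain in $Q$. Their portions between the first visits to $z=-l$ and $z=l$ form a bundle of mass at least $1/2$. Its load is at most $I/\lambda\le C(\varepsilon+\varepsilon^\beta)/\lambda$. Since $M$ can be taken independent of $\varepsilon$, condition (9) holds for small $\varepsilon$. ∎

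### B.3 Proof of Theorem 2

Here $Q=D$ and $\beta=\alpha-1$. Put $f=\rho_1-\rho_0$. Constants may depend on $\alpha$ and on the data. We first construct the momentum that minimizes the penalty alone. It consists of a field $j$ and a current $J$ on the axis.

**Lemma 3 (The limit momentum).** *There are $u\in C^1(D)$, $j=(j_z,j_y)\in L^2(D)$ and $J\in C^1[0,\pi]$, with $J(0)=J(\pi)=0$, such that:*

1. *$u$ and $\nabla u$ vanish on $Z$, and $\nabla u=|y|^\alpha j$ elsewhere.*
2. *$|j_y|\le C$ and $\|j_z(\cdot,y)\|_{L^2(0,\pi)}\le C$ for $y\ne0$.*
3. *For all $\varphi\in C^1(D)$,*
$$\int_D\nabla\varphi\cdot j+\int_0^\pi J\,\partial_z\varphi(z,0)\,dz=\int_D\varphi f.\tag{10}$$

*The smooth data with $J\not\equiv0$ form an open dense set, which contains all pairs with $f=f(z)\not\equiv0$.*

*Proof.* Expand $f=\sum_{n\ge0}f_n(y)\cos nz$. Two integrations by parts give $\|f_n\|_\infty\le C(1+n)^{-2}$. On each of $[0,1]$ and $[-1,0]$, solve
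$$u_n'=|y|^\alpha q_n,\qquad-q_n'+n^2|y|^{-\alpha}u_n=f_n,\qquad u_n(0)=0,\quad q_n(\pm1)=0.$$
We discuss $[0,1]$; the other interval follows by reflection. The first equation gives $|y^{-\alpha}u_n|\le y\|q_n\|_\infty$, so the system is a Fredholm equation of the second kind for $q_n\in C[0,1]$. A homogeneous solution has $\int y^\alpha q_n^2+n^2y^{-\alpha}u_n^2=0$. Hence the system has a unique solution.

Let $n\ge1$. At a positive maximum of $u_n$ we have $q_n=0$ and $q_n'\le0$, and the reverse inequality holds at a negative minimum. Therefore $\|u_n\|_\infty\le\|f_n\|_\infty/n^2$, and $f_n\ge0$ implies $u_n\ge0$. In the latter case $q_n(0)\ge0$, so $n^2\int y^{-\alpha}u_n\le\int f_n$ and $|q_n|\le\|f_n\|_\infty$. Splitting a general $f_n$ into positive and negative parts gives $\|q_n\|_\infty\le2\|f_n\|_\infty$. This last bound is immediate for $n=0$.

Put $c_n=q_n(0^+)-q_n(0^-)$. Then $c_0=\int_{-1}^1f_0=0$. Define
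$$u=\sum_{n\ge0}u_n\cos nz,\qquad j=|y|^{-\alpha}\nabla u,\qquad J=-\sum_{n\ge1}\frac{c_n}n\sin nz.$$
The series for $u$ and $J$ converge in $C^1$. The bounds above give statements 1 and 2, with Parseval's identity for $j_z$. Integration by parts in each mode gives (10).

If $f_n$ is a positive constant, then $q_n(0^+)>0$. Otherwise $q_n(0^+)=0$ and $q_n'(0^+)=-f_n<0$, which contradicts $u_n\ge0$. By reflection $q_n(0^-)<0$, so $c_n>0$. By linearity, $J\not\equiv0$ whenever $f=f(z)\not\equiv0$.

Each $c_n$ is linear in $f$ and continuous in the uniform norm, which proves openness. Adding a small multiple of $\cos z$ to $\rho_1$ proves density. ∎

Fix data with $J\not\equiv0$. After the reflection $z\mapsto\pi-z$ if necessary, $J(a)>0$ for some $a\in(0,\pi)$. Write $\lambda=\varepsilon^{-\alpha}$ with $\varepsilon$ small, and let $(\rho,m)$ minimize $E$ over one of the three classes.

*Step 1: energy bounds.* Test (2) and (10) with $u$. For every flow of finite energy, this gives
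$$\int_{D\setminus Z}|y|^\alpha j\cdot m=\int uf=\int|y|^\alpha|j|^2.$$
Hence, up to an additive constant, $E=K+\lambda\int_{D\setminus Z}|y|^\alpha|m-j|^2$.

Compare with the flow in $\mathcal A_2$ that has density $(1-t)\rho_0+t\rho_1$ and momentum
$$j+\mathbf 1_{|y|<\varepsilon}\Big(\frac{J(z)}{2\varepsilon},\ \frac{J'(z)}2\big(\operatorname{sgn}y-y/\varepsilon\big)\Big).$$
It satisfies (2) by (10), because the added field has no boundary flux and has the same divergence as the current $J$ on $Z$. Its kinetic energy is at most $C/\varepsilon$, and the added field contributes at most $C\lambda\varepsilon^{\alpha-1}=C/\varepsilon$ to the second term. Therefore the minimizer satisfies
$$K\le C/\varepsilon,\qquad\int_{D\setminus Z}|y|^\alpha|m-j|^2\le C\varepsilon^{\beta}.\tag{11}$$

*Step 2: flux near the axis.* Define $R$ by $R^{\alpha+1}=\varepsilon^\beta$. Let $b=a+l<\pi$, with $l\le1$ to be fixed, and let $S=\{a<z<b\}$. By (11), Lemma 3 and Cauchy–Schwarz,
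$$\int_{0<|y|\le2R}|y|^\alpha|m|^2\le C\varepsilon^\beta,\qquad\int_{|y|\ge R}|m-j|\le CR,\tag{12}$$
$$\Lambda:=\frac1R\int_{S\cap\{R\le|y|\le2R\}}|m_y|\le C\sqrt l .$$
These constants do not depend on $l$ or $\varepsilon$.

Test (2) and (10) with functions of $z$ whose derivatives increase to $\mathbf 1_{(a,b)}$. This gives $m_z(S)=\int_Sj_z+\int_a^bJ$. With the cutoff $\chi(y)=\min\{1,(2-|y|/R)_+\}$, we obtain
$$\int_S\chi\,dm_z=\int_a^bJ+\int_S\chi j_z-\int_S(1-\chi)(m_z-j_z)\ge\int_a^bJ-CR.\tag{13}$$

*Step 3: a bundle.* For a curve in the superposition, call each component of $\{t\in[0,1]:\gamma(t)\in S\}$ an *excursion*. Call it *good* if it runs from $z=a$ to $z=b$ inside $\{|y|\le2R\}$. The excursions of one curve are disjoint in time, so the good ones, weighted by $\Pi$, form a bundle $\Gamma$. By (12), its load is at most $C\varepsilon^\beta$.

Let an excursion $e$ have endpoints $t_-<t_+$, and let $T_e$ be the total variation of $\chi(y(t))$ on it. Then $\int\sum_eT_e\,d\Pi\le\Lambda$. Integration by parts gives
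$$\int_e\chi(y)\,\dot z\,dt\le\chi(y(t_+))\big(z(t_+)-z(t_-)\big)+lT_e.$$
The first term on the right is always at most $l$. We use this bound for good excursions and for those containing $t=0$ or $t=1$. The latter have total weight at most $\int_S(\rho_0+\rho_1)\le Cl$.

For any other excursion, the first term is nonpositive unless the excursion runs from $a$ to $b$. In that case it is not good, so $\chi$ vanishes somewhere along it and the term is at most $lT_e$. Summing over excursions gives
$$\int_S\chi\,dm_z\le l\,\big(|\Gamma|+Cl+2\Lambda\big).$$
Combining this with (13), we find
$$|\Gamma|\ge\frac1l\int_a^bJ-C\sqrt l-\frac{CR}l.$$
Fix $l$ small. Then $|\Gamma|\ge J(a)/2$ for all small $\varepsilon$.

*Step 4: the criterion.* By (11) and (12), we may take $M=C\varepsilon^{-1/2}$ and $P=C\varepsilon^\beta$. The left side of (9) is at most
$$C\varepsilon^{1/2}+C\varepsilon^{\alpha-3/2+2-\beta}=C\varepsilon^{1/2}+C\varepsilon^{3/2}.$$
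So Lemma 2 applies, with $c=\min\{l,J(a)/2\}$, for all large $\lambda$. ∎

### B.4 Proof of Theorem 3

A saddle point of $\mathcal L$ is characterized by
$$-B^*\mu\in\partial G(\phi),\qquad\mu\in\partial F(q),\qquad B\phi-q\in\partial I(\mu).\tag{14}$$
The first relation is (2). Since $F^*=K$, the other two give $\mu\in\mathcal A_2$ and $B\phi\in\partial E(\mu)$. Every $\mu'\in\mathcal A_2$ has $\langle B\phi,\mu'-\mu\rangle=0$, so $\mu$ would minimize $E$ over $\mathcal A_2$. This proves statement 1.

A bounded subsequence of a minimizing sequence would have a weak cluster point minimizing $E$ over $\mathcal A_2$. This proves statement 2.

For statement 3 we apply the energy computation of [1] to two runs of the algorithm. After its first pass, Algorithm 4 acts on the state $(p,b,\nu,\eta)$ as follows. It computes the minimizers $\phi$, $q$ and $\mu$ of
$$G(\phi)+\langle\nu,B\phi\rangle+\tfrac r2|B\phi-p|^2,\qquad F(q)-\langle\eta,q\rangle+\tfrac r2|q-b|^2,$$
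$$I(\mu)-\langle\mu,p-b\rangle+\tfrac s2|\mu-\nu|^2+\tfrac s2|\mu-\eta|^2.$$
With $X=(p,b)$, $Y=(\nu,-\eta)$, $a=(B\phi,q)-X$ and $e=(\mu,-\mu)-Y$, the update is
$$X^+=X-\rho_r(e-ra),\qquad Y^+=Y+\rho_s(a+se).$$
A fixed point has $a=e=0$, and the three optimality conditions then reduce to (14). So there is no fixed point.

Now let $X,Y,a,e$ denote differences between two runs. Monotonicity of subdifferentials gives
$$\langle Y+ra,X+a\rangle\le0\le\langle X-se,Y+e\rangle.$$
It follows that one step changes $|X|^2/\rho_r+|Y|^2/\rho_s$ by at most
$$\rho_r|e-ra|^2+\rho_s|a+se|^2-2r|a|^2-2s|e|^2=\Big(\rho_r-\frac{2s}{1+rs}\Big)|e-ra|^2+\Big(\rho_s-\frac{2r}{1+rs}\Big)|a+se|^2.$$
In the stated range this is nonpositive, so the update is nonexpansive for an equivalent Hilbert norm. A bounded orbit would therefore yield a fixed point.

Finally, the step-size conditions of [1, Theorem 3] say that this quadratic form in $(a,e)$ has a strictly dominant negative diagonal. The form is then negative definite, so those step sizes lie in the stated range. ∎

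### B.5 Proof of Theorem 4

Write $\psi=w^{d+2}$ with $w\ge0$ Lipschitz. Extend $w$ and the data by even reflection to a torus made of $2^d$ copies of $D$. A flow on $D$ extends to the torus with at most $2^d$ times its energy. Conversely, an integrable flow on the torus can be averaged over the reflections and restricted to $D$. By convexity, this divides the energy by at least $2^d$ and preserves the asserted bound. So we may work on the torus. Let $E_*$ be the minimum of $E$ over $\mathcal A$.

*Step 1: approximation in $L^2$.* Take a minimizer and convolve it in space with a probability kernel that is supported in a ball of radius $\varepsilon$ and bounded by $C\varepsilon^{-d}$. This does not increase $K$. The total mass of $|m_t|$ is square integrable in time, so the new momentum has squared $L^2$ norm at most $C\varepsilon^{-d}$.

Fix $A>\operatorname{Lip}w$. The new penalty on $\{w\le A\varepsilon\}$ is at most $CA^{d+2}\varepsilon^2$. By Jensen's inequality, the new penalty on $\{w>A\varepsilon\}$ is at most $(1-\operatorname{Lip}w/A)^{-d-2}I$. Letting $\varepsilon\to0$ and then $A\to\infty$ shows that the upper limit of the new energies is at most $E_*$.

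The new endpoints converge uniformly to the positive data. Join them to the data by linear interpolation, with momenta obtained from Poisson's equation. The energies of these two flows tend to zero. Flows of energies $E_i$, concatenated on suitable time intervals, give a flow of energy $(\sum\sqrt{E_i})^2$. Finally, mix the result with a small multiple of the linear interpolation of the data. We obtain flows in $\mathcal A_2$ with $\inf\rho>0$ and energy arbitrarily close to $E_*$.

*Step 2: finitely many modes.* For large $N$, minimize $E$ over flows that are trigonometric polynomials in $x$ of degree at most $N$ in each variable, satisfy $\rho\ge1/N$, and join the Fejér means of the data. Such densities are bounded by a constant depending on $N$. Hence $K$ controls $\|m\|_{L^2}$ and a minimizer exists. Taking Fejér means of the flows from Step 1 shows that the minimal values satisfy $\limsup E_N\le E_*$.

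Let $(\rho,m)$ be this minimizer. From now on, constants are independent of $N$. The energy per unit time is constant, since otherwise a change of time variable would lower $E$. So $\|m(t,\cdot)\|_{L^1}\le C$ for almost every $t$. Integrating in space only, define
$$\mathcal H(t)=\int(\rho\log\rho+1+\psi\rho^2),\qquad\mathcal D(t)=\int\psi|\nabla m|^2,\qquad\mathcal N(t)=\int w^d|m|^2.$$

*Step 3: a weighted inequality.* Let $0<\tau\le\tau_0$, where $\tau_0$ is small in terms of $w$ and the torus. By Besicovitch's theorem, we can cover $\{w>0\}$ with bounded overlap by balls $B_i$ with centres $x_i$ and radii $r_i=\tau w(x_i)$. On $B_i$, the function $w$ is within a factor two of $w(x_i)$. Poincaré's inequality gives
$$\int_{B_i}|m|^2\le Cr_i^2\int_{B_i}|\nabla m|^2+Cr_i^{-d}\Big(\int_{B_i}|m|\Big)^2.$$
Multiply by $w(x_i)^d$ and sum to get $\mathcal N\le C\tau^2\mathcal D+C\tau^{-d}$. The choice $\tau=\tau_0(1+\mathcal D)^{-1/(d+2)}$ yields
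$$\mathcal N\le C(1+\mathcal D)^{d/(d+2)}.\tag{15}$$

Since $|\nabla\psi|\le C\psi^{1/2}w^{d/2}$, integration by parts and (15) give
$$2\int\psi\,m\cdot\Delta m\le-2\mathcal D+C\sqrt{\mathcal D\mathcal N}\le C-\mathcal D.\tag{16}$$
The continuity equation gives
$$\mathcal H'=\int(v+2\psi m)\cdot\nabla\rho+\mathcal R,\qquad\mathcal R=2\int\rho\,m\cdot\nabla\psi .\tag{17}$$
By (15) again,
$$|\mathcal R|\le C\sqrt{\mathcal H\mathcal N}\le C\sqrt{\mathcal H}\,(1+\mathcal D)^\kappa,\qquad\kappa=\frac d{2d+4}<\frac12.$$

*Step 4: the heat flow variation.* Let $\zeta\ge0$ be Lipschitz on $[0,1]$ and vanish at both ends. For $\sigma\ge0$, put
$$\rho^\sigma=e^{\sigma\zeta(t)\Delta}\rho,\qquad m^\sigma=e^{\sigma\zeta(t)\Delta}m-\sigma\zeta'(t)\nabla\rho^\sigma.$$
This flow is admissible in Step 2. The energy can be differentiated at $\sigma=0$, because there are finitely many modes and $\rho\ge1/N$. The derivative is nonnegative. Using
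$$\int\big(v\cdot\Delta m-\tfrac12|v|^2\Delta\rho\big)=-\int\rho|\nabla v|^2\le0$$
together with (16) and (17), we obtain
$$\int_0^1\zeta'\mathcal H'+\int_0^1\zeta\mathcal D\le C\int_0^1\zeta+\int_0^1\zeta'\mathcal R.\tag{18}$$

Let $\mathcal H$ attain its maximum $H_*$ at $t_0$. The values $\mathcal H(0)$ and $\mathcal H(1)$ are bounded, so we may assume $0<t_0<1$. Take
$$\zeta=t(1-t)+\min\{t(1-t_0),\,t_0(1-t)\}.$$
Then $-\zeta''=2+\delta_{t_0}$ and $|\zeta'|\le2$, so $\int\zeta'\mathcal H'\ge H_*-C$.

Put $T=\int_0^1t(1-t)(1+\mathcal D)\,dt$. Since $\kappa/(1-\kappa)<1$, Hölder's inequality gives $\int_0^1(1+\mathcal D)^\kappa\le CT^\kappa$. Thus (18) implies
$$H_*+T\le C+CH_*^{1/2}T^\kappa.$$
Since $2\kappa<1$, Young's inequality gives $H_*\le C$.

*Step 5: the limit.* Let $N\to\infty$ along a weakly convergent subsequence. By lower semicontinuity, the limit is a flow with energy $E_*$ that satisfies $\mathcal H\le C$ for almost every $t$. Its mass distribution is therefore an integrable function, and so is $m=v\rho$. If $\psi>0$, the bounds on $\int\psi\rho^2$ and $\int\psi|m|^2$ place the flow in $\mathcal A_2$. ∎
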